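# The Price of Feasible Queries in Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many stochastic gradients are needed to find an $\epsilon$-stationary point of a highly smooth nonconvex function over a convex set. Without constraints, a Lipschitz $p$-th derivative reduces the complexity from $\epsilon^{-4}$ to about $\epsilon^{-3-1/p}$. The methods achieving this rate evaluate gradients at extrapolated points, which can be infeasible once constraints are present. We prove that such queries are necessary: with feasible queries the complexity is $\Theta(\epsilon^{-4})$, even for quadratic objectives. We also give the exact transition between the two rates. Queries within distance $\rho\in[\epsilon,\epsilon^{1/p}]$ of the set give $\Theta(\epsilon^{-3}/\rho)$. Feasible queries on large sets with diameter-to-inradius ratio $\kappa$ give $\Theta(\min\{\epsilon^{-4},\kappa^{1-1/p}\epsilon^{-3-1/p}\})$. One algorithm and one family of hard instances cover all cases. The bounds match without logarithmic factors, and the lower bounds apply to all randomized algorithms.

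## 1 Introduction

Many learning problems minimize a nonconvex expected loss over a convex set. Often the loss can be sampled only at feasible points. For example, a policy or a mixed strategy cannot be played unless it is a probability vector.

Projected stochastic gradient methods respect this restriction and find an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples [8, 12]. Higher-order smoothness allows faster methods. A Lipschitz Hessian gives $O(\epsilon^{-7/2})$, both without constraints [5] and with them [11]. A Lipschitz $p$-th derivative gives $\tilde O(\epsilon^{-3-1/p})$ without constraints [9]. These methods all query points far beyond the current step, and those points need not be feasible. To our knowledge, it has remained open whether any amount of smoothness improves on $\epsilon^{-4}$ when queries must be feasible.

We settle this question using an idea of Pedramfar, Quinn and Aggarwal [13] from DR-submodular maximization. They treat the *query set* as a part of the problem separate from the *constraint set*, and attribute a gap between known guarantees to that distinction. They also keep their estimators feasible by shrinking the constraint set toward a relative interior point. In our problem, the query set determines the optimal exponent, and shrinking gives the optimal dependence on the geometry. Table 1 lists the results.

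**Table 1: Stochastic gradient calls needed to find an $\epsilon$-stationary point.**

| Set | Queries | Order | Reference | Complexity |
|---|---|---|---|---|
| $\mathbb R^d$ | anywhere | $p=2$ | [5], [1] | $\Theta(\epsilon^{-7/2})$ |
| $\mathbb R^d$ | anywhere | $p\ge2$ | [9] | $\tilde O(\epsilon^{-3-1/p})$ |
| convex | anywhere | $p=2$ | [11] | $O(\epsilon^{-7/2})$ |
| convex | anywhere | $p\ge 2$ | **This paper** | $\Theta(\epsilon^{-3-1/p})$ |
| convex | within $\rho\in[\epsilon,\epsilon^{1/p}]$ | $p\ge2$ | **This paper** | $\Theta(\epsilon^{-3}/\rho)$ |
| convex | feasible | $p\ge1$ | [8] | $O(\epsilon^{-4})$ |
| convex | feasible | $p\ge2$, or quadratic | **This paper** | $\Theta(\epsilon^{-4})$ |
| $D/r=\kappa$ † | feasible | $p\ge2$ | **This paper** | $\Theta(\min\{\epsilon^{-4},\kappa^{1-1/p}\epsilon^{-3-1/p}\})$ |

*The gradient and the $p$-th derivative are Lipschitz. The Lipschitz constants, initial gap and variance equal 1. † Here $D\ge1$ is the diameter and $r$ is the radius of a ball in the set, taken within its affine hull. The lower bound needs $\kappa\ge C_p$ and $D\ge C_p\epsilon^{-1/2}$.*

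The proofs rest on three new ingredients.

(i) A hard chain in which the constraint set limits the length of each link. The objective can then be quadratic, and only an infeasible query can amplify the signal from the next link.

(ii) An estimator of gradient differences that probes several shrunk copies of the constraint set and extrapolates to zero shrinkage.

(iii) A conical extension of the hard set that contains a large ball, while queries near that ball reveal almost nothing about the next link.

Our contributions are as follows.

**1.** With feasible queries, projected stochastic gradient descent is worst-case optimal at every order of smoothness. Feasible and unrestricted queries are therefore polynomially separated.

**2.** We give one algorithm for every query margin and every convex set, including lower-dimensional sets. On well-rounded sets it attains $O(\epsilon^{-3-1/p})$ using only feasible queries.

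**3.** We prove a matching lower bound jointly in the accuracy, noise, smoothness constants, initial gap, margin, inradius and diameter, once the diameter exceeds an explicit threshold.

**Related Work:** The closest lower bounds are $\Omega(\epsilon^{-4})$ without higher-order smoothness [2] and $\Omega(\epsilon^{-7/2})$ with a Lipschitz Hessian [1], both unconstrained. A recent paper [14] shows that constraints force $\Omega(\epsilon^{-2})$ exact gradient calls for deterministic algorithms despite higher-order smoothness. The stochastic problem behaves differently, since constraints alone do not prevent acceleration [11]. Appendix A gives further comparisons and credits.

## 2 Background and Notation

We use the Euclidean norm for vectors and the operator norm for derivatives. For a closed convex set $\mathcal K\subseteq\mathbb R^d$, let $\Pi_{\mathcal K}$ be the projection and $N_{\mathcal K}(x)$ the normal cone at $x$. A *relative ball* is the intersection of the affine hull $\operatorname{aff}(\mathcal K)$ with a closed ball centered in $\mathcal K$. Constants $c_p,C_p$ and the notation $O_p,\Theta_p$ depend only on $p$.

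Let $\nabla f$ be $L$-Lipschitz. For $x\in\mathcal K$, write $x^+=\Pi_{\mathcal K}(x-\nabla f(x)/L)$. The two standard measures of stationarity are
$$
R(x)=\operatorname{dist}\big(-\nabla f(x),N_{\mathcal K}(x)\big),\qquad G(x)=L\|x-x^+\|.
$$
They satisfy $G\le R$ (Lemma 1). We prove upper bounds for $R$ and lower bounds for $G$, so every result holds for both.

## 3 Algorithm and Guarantees

Section 3.1 states the model. Section 3.2 describes the estimator, and Section 3.3 places its queries. Sections 3.4 and 3.5 give the algorithm and its complexity.

### 3.1 Problem Setup

**Assumption 1.** Fix an integer $p\ge2$, positive numbers $L,L_p,\Delta,\sigma,D$, a radius $r\in[0,D]$ and a margin $\rho\in[0,\infty]$.

- The set $\mathcal K$ is closed and convex, has diameter at most $D$, and contains a relative ball of radius $r$ with center $o$.
- The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and an $L_p$-Lipschitz $p$-th derivative. The initial point $x_0\in\mathcal K$ satisfies $f(x_0)-\inf_{\mathcal K}f\le\Delta$.
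- The oracle can be called on the query set $\mathcal Q=\{x:\operatorname{dist}(x,\mathcal K)\le\rho\}$. Each call uses fresh randomness and returns $\hat g(x)$ with $\mathbb E\hat g(x)=\nabla f(x)$ and $\mathbb E\|\hat g(x)-\nabla f(x)\|^2\le\sigma^2$.

An algorithm knows $\mathcal K,o,x_0$ and the parameters, and outputs a point of $\mathcal K$. Only oracle calls are counted, and the dimension is unrestricted. The choice $\rho=0$ means feasible queries, and $r=0$ places no condition on the shape of $\mathcal K$.

Our results are governed by one length. Let $\ell_*=(\epsilon/L_p)^{1/p}$ and define the *reach*
$$
\ell=\max\Big\{\ \frac{\epsilon}{L},\quad \min\{\rho,\ell_*\},\quad \min\big\{r,\ \ell_*(r/D)^{1-1/p}\big\}\Big\}. \tag{1}
$$
Informally, $\ell$ is the longest finite difference that can be taken in any direction, using points of $\mathcal Q$, with bias $O(\epsilon)$.

### 3.2 Gradient Difference Estimate

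Let $q=p-1$ and $a\in(0,1]$. For $1\le i,j\le q$, define
$$
\alpha_i=(-1)^{i-1}\binom qi,\qquad \beta_j=\prod_{k\in\{0,\dots,q\}\setminus\{j\}}\frac{qa-k}{j-k}.
$$
Given $x,x'\in\mathcal K$ and a shift vector $v$, put $u=(x'-x)/a$. We estimate $\nabla f(x')-\nabla f(x)$ with $2q^2$ independent calls:
$$
\delta(x,x')=\sum_{i,j=1}^q\alpha_i\beta_j\Big[\hat g\big(x+iv+\tfrac jq u\big)-\hat g(x+iv)\Big]. \tag{2}
$$
The probes have length of order $\|x'-x\|/a$, which reduces the noise to $O_p(a\sigma)$. The weights $\beta_j$ interpolate back to the actual step. The weights $\alpha_i$ extrapolate the shift back to zero.

### 3.3 Construction of the Query Points

Set $W=(4e)^q$ and $s=\ell/(40Wp^p)$. The algorithm will ensure $\|u\|\le s$. We distinguish three cases according to which term attains the maximum in (1).

**(A)** If the first term does, we set $\delta=0$ and make no probes.

**(B)** If the second term does, we use (2) with $v=0$. The probes lie in $\mathcal Q$ because $s\le\rho$.

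**(C)** If the third term does, we use (2) with $v=(s/r)(o-x)$. Then $x+iv$ lies in
$$
\mathcal K_{is}=\Big(1-\frac{is}r\Big)\mathcal K+\frac{is}{r}\,o,
$$
the shrunk set of [13] with margin $is\le r$. Moreover,
$$
x+iv+\tfrac jq u=\Big(1-\frac{is}r\Big)x+\frac{is}r\Big(o+\frac{rj}{isq}\,u\Big)\in\mathcal K,
$$
since $u$ is parallel to $\operatorname{aff}(\mathcal K)$ and $\|u\|\le s$. All probes are feasible.

### 3.4 Projected Descent with Corrected Momentum

Choose
$$
a=\min\Big\{1,\Big(\frac{\epsilon}{40W\sigma}\Big)^2\Big\},\qquad \eta=\min\Big\{\frac\epsilon{10L},\,as\Big\},\qquad N=\Big\lceil\frac{40\Delta}{\eta\epsilon}\Big\rceil .
$$

**Algorithm 1**

1. Let $m_0$ be the average of $\lceil1/a\rceil$ calls at $x_0$.
2. For $n=0,\dots,N-1$:
   - Set $y_n=\Pi_{\mathcal K}(x_n-m_n/L)$.
   - Obtain $x_{n+1}$ by moving from $x_n$ toward $y_n$ by the distance $\min\{\eta,\|y_n-x_n\|\}$.
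   - Set $m_{n+1}=(1-a)m_n+a\,\hat g(x_n)+\delta(x_n,x_{n+1})$.
3. Output $\hat x=y_n$ for a uniformly random $n\in\{0,\dots,N-1\}$.

### 3.5 Guarantee for the Proposed Algorithm

Define
$$
\mathcal N(\epsilon)=\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^2\Delta}{\epsilon^3\,\ell}. \tag{3}
$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 makes $O_p(1+\mathcal N(\epsilon))$ oracle calls, all in $\mathcal Q$, and its output satisfies $\mathbb E R(\hat x)\le\epsilon$.*

The proof is in Appendix C.

## 4 Lower Bounds for Every Query Set

We first describe the hard instance in normalized units and then state the lower bound.

### 4.1 The Hard Instance

Let $\Sigma=\operatorname{conv}\{0,e_1,\dots,e_m\}\subset\mathbb R^m$ and $P=\Sigma^T$. A point $x\in\mathbb R^{mT}$ has blocks $x_1,\dots,x_T$, and block $i$ has a hidden coordinate $J_i\in\{1,\dots,m\}$. The core of the instance is the quadratic
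$$
-\sum_{i=1}^Tz_{i-1}z_i,\qquad z_0=1,\quad z_i=[x_i]_{J_i}. \tag{4}
$$
No point of $P$ with $z_T<1/2$ is nearly stationary. Once $J_1,\dots,J_k$ are known, the gradient exposes $J_{k+1}$ with strength $z_k$. On $P$ this strength is at most 1, so noise can hide it.

To handle all values of $\rho$ and $r$, we extend both the set and the function. Given $h\ge1$ and $\bar r\ge0$, define
$$
\bar{\mathcal K}=\{(x,t)\in\mathbb R^{mT}\times\mathbb R:\ h\operatorname{dist}(x,P)\le t\le3h\bar r\}.
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. Given $H\ge1$, set
$$
z_0=1,\qquad z_i(x)=[x_i]_{J_i}\,\chi(\|x_i\|^2/H^2),\qquad \zeta(t)=1-\chi(t^2/H^2).
$$
Note that $|z_i|\le2H$. Writing $z_{\ge i}=(z_i,\dots,z_T)$, define
$$
\Phi(z,t)=-\sum_{i=1}^T\Big[1-\zeta(t)\,\chi\big(\|z_{\ge i}\|^2/H^2\big)\Big]z_{i-1}z_i,\qquad F_J(x,t)=\Phi(z(x),t)+Bt. \tag{5}
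$$

The slope $B$, fixed in Appendix D, forces nearly stationary points to have $t=0$. There the problem is (4). The set widens as $t$ grows, but for $t\ge2H$ the bracket in (5) switches off the first undiscovered link. Only links with a small tail $z_{\ge i}$ are switched off, which keeps the smoothness constants independent of $T$.

### 4.2 Optimality of the Proposed Algorithm

**Theorem 2.** *Suppose that*
$$
\epsilon\le c_p\sqrt{L\Delta}\qquad\text{and}\qquad D\ge C_p\max\big\{r,\sqrt{\Delta\ell/\epsilon}\big\}.
$$
*For every randomized algorithm making at most $c_p\,\mathcal N(\epsilon)$ calls in $\mathcal Q$, some instance satisfying Assumption 1 has $\mathbb E\,G(\hat x)>\epsilon$. Hence the minimax complexity is $\Theta_p(\mathcal N(\epsilon))$.*

*If $\max\{\rho,r\}\le\ell$, the last term of (3) is forced by a quadratic objective. If also $r=0$, the set can be taken to be a product of simplices.*

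The proof is in Appendices D–F. Substituting into (1) gives the rows of Table 1. The case $\rho=r=0$ answers the question in the introduction.

**Corollary 1.** *There is a universal $c>0$ such that, for $\epsilon\le c\sqrt{L\Delta}$, finding an $\epsilon$-stationary point with feasible queries requires $\Omega(L\Delta\sigma^2/\epsilon^4)$ calls. This holds for quadratic objectives on products of simplices of diameter $O(\sqrt{\Delta/L})$.*

## 5 Conclusion

The benefit of higher-order smoothness in constrained stochastic optimization is determined by the reach $\ell$. With feasible queries on a general convex set there is no benefit. The faster rate returns if queries may leave the set by about $\epsilon^{1/p}$, or if the set is well rounded. Equation (3) gives the optimal complexity between these cases.

**Limitations:** Tightness is not proved below the diameter threshold of Theorem 2. As in [2], the hard instance is high-dimensional, and its oracle has bounded variance but is discontinuous and occasionally makes large errors. The lower bound does not cover almost surely $\sigma$-bounded noise or mean-square smooth oracles. The algorithm uses the problem parameters, and we have not optimized the dependence on $p$.

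## A Details of Related Works

**Algorithms.** Querying an extrapolated point to correct momentum is the implicit gradient transport of [3]. It was analyzed for nonconvex problems in [5], extended to composite problems in [11], and applied to methods based on linear minimization in [10]. Using several extrapolated points for higher orders is due to [9]. Case (B) adapts these ideas to all orders under constraints. The update of $m_n$ has the recursive form used in [6].

Shrinking a set to make room for probes goes back to [7]. We use the version in [13], which works within the affine hull. Case (C) combines it with Richardson extrapolation in the amount of shrinkage.

**Lower bounds.** Chain constructions for stationary points come from [4]. Revealing the next link with small probability, and smooth gates that depend on a tail norm, come from [2]. In those constructions the objective must flatten at the end of each link. A Lipschitz Hessian then forces links of length $\sqrt\epsilon$, giving the $\epsilon^{-7/2}$ bound that [1] proves for zero-respecting algorithms. Our links end at the boundary of the set, so they can have length $\epsilon$ at every order of smoothness.

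The main new content of Theorem 2 is the last term of (3). The term $\sigma^2/\epsilon^2$ is classical, and $L\Delta/\epsilon^2$ is the counterpart of [14] for randomized algorithms with noise. We prove all three.

## B Useful Lemma

**Lemma 1.** *For distinct $x,w\in\mathcal K$,*
$$
G(x)\le R(x),\qquad R(x^+)\le2G(x),\qquad R(x)\ge\frac{\langle\nabla f(x),x-w\rangle}{\|x-w\|}.
$$

*Proof.* Let $\nu\in N_{\mathcal K}(x)$. Since $x=\Pi_{\mathcal K}(x+\nu/L)$ and projection is nonexpansive, $G(x)\le\|\nabla f(x)+\nu\|$. This gives the first claim. The second follows from $-\nabla f(x)-L(x^+-x)\in N_{\mathcal K}(x^+)$ and the Lipschitz gradient. The third follows from $\langle\nabla f(x)+\nu,x-w\rangle\ge\langle\nabla f(x),x-w\rangle$. ∎

## C Proof of Theorem 1

**Lemma 2.** *Let $x,x'\in\mathcal K$ with $\|x'-x\|\le as$. In each of the cases (A)–(C), the estimate $\delta=\delta(x,x')$ satisfies*
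$$
\|\mathbb E\delta-(\nabla f(x')-\nabla f(x))\|\le a\epsilon/20,\qquad \mathbb E\|\delta-\mathbb E\delta\|^2\le2a^2W^2\sigma^2 .
$$

*Proof.* In case (A), the variance is zero and the bias is at most $Las\le a\epsilon/20$. Consider cases (B) and (C).

*Variance.* We have $\sum_i|\alpha_i|\le2^q$. The factor $k=0$ in $\beta_j$ has numerator $qa$, and every other numerator is at most $q$ in absolute value. Hence $|\beta_j|\le aq^q/(j!(q-j)!)$, and
$$
\sum_{i,j}|\alpha_i\beta_j|\le 2^q\,\frac{a(2q)^q}{q!}\le aW .
$$
Independence of the calls gives the variance bound.

*Exactness on polynomials.* Write $\nabla f=\Psi+E$, where $\Psi$ is the Taylor polynomial of $\nabla f$ at $x$ of degree $q$. The polynomial
$$
\varphi(\mu,\tau)=\Psi(x+\mu v+\tau u)-\Psi(x+\mu v)
$$
has total degree at most $q$ and is divisible by $\tau$. Its degree in $\mu$ is therefore at most $q-1$.

Lagrange interpolation at $0,1/q,\dots,1$ gives $\sum_j\beta_j\varphi(i,j/q)=\varphi(i,a)$. The $q$-th finite difference in $\mu$ vanishes, so
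$$
\sum_i\alpha_i\varphi(i,a)=\varphi(0,a)=\Psi(x')-\Psi(x).
$$
Thus only $E$ contributes to the bias.

*Remainder.* Put $\kappa=1$ in case (B) and $\kappa=D/r$ in case (C). In both cases (1) gives $L_p\kappa^q\ell^p\le\epsilon$. All probes, and $x'$, lie within $q\|v\|+s\le p\kappa s$ of $x$. By Taylor's theorem, the Jacobian of $E$ has norm at most $L_p(p\kappa s)^q$ on that ball.

Each pair of probes is at distance at most $s$, and $\|x'-x\|\le as$. The bias is therefore at most
$$
(aW+a)\,s\,L_p(p\kappa s)^q\le\frac{2Wp^q}{(40Wp^p)^p}\,a\epsilon\le\frac{a\epsilon}{20}.\qquad∎
$$

*Proof of Theorem 1.* All iterates are feasible and $\|x_{n+1}-x_n\|\le\eta\le as$. By Section 3.3, all queries lie in $\mathcal Q$.

*Tracking error.* Let $E_n=m_n-\nabla f(x_n)$. By Lemma 2,
$$
E_{n+1}=(1-a)E_n+b_n+\omega_n,
$$
where $\|b_n\|\le a\epsilon/20$ and the $\omega_n$ are martingale differences with $\mathbb E\|\omega_n\|^2\le3a^2W^2\sigma^2$. Also $\mathbb E\|E_0\|^2\le a\sigma^2$.

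Unroll the recursion. The $b_n$ contribute at most $\epsilon/20$ in norm. The remaining terms are orthogonal, with total second moment at most $a\sigma^2+3aW^2\sigma^2$. Hence
$$
\mathbb E\|E_n\|\le\epsilon/20+2W\sigma\sqrt a\le\epsilon/10. \tag{6}
$$

*Descent.* Put $\Gamma_n=L\|y_n-x_n\|$, and let $\tau_n=\min\{\eta,\Gamma_n/L\}$ be the step length. The projection inequality gives $\langle m_n,x_{n+1}-x_n\rangle\le-\Gamma_n\tau_n$. Since $L\tau_n\le\Gamma_n$ and $\Gamma_n\tau_n\ge\eta(\Gamma_n-L\eta)$,
$$
f(x_{n+1})-f(x_n)\le-\Gamma_n\tau_n+\|E_n\|\tau_n+\tfrac L2\tau_n^2\le-\tfrac\eta2(\Gamma_n-L\eta)+\eta\|E_n\| .
$$
Summing and applying (6),
$$
\frac1N\sum_{n<N}\mathbb E\Gamma_n\le\frac{2\Delta}{\eta N}+L\eta+\frac\epsilon5\le\frac{7\epsilon}{20}.
$$
Because $-m_n-L(y_n-x_n)\in N_{\mathcal K}(y_n)$, we have $R(y_n)\le2\Gamma_n+\|E_n\|$. Thus $\mathbb ER(\hat x)\le4\epsilon/5$.

*Number of calls.* There are at most $\lceil1/a\rceil+(2q^2+1)N$ calls. This is $O_p(1+\mathcal N(\epsilon))$, since $1/a=O_p(1+\sigma^2/\epsilon^2)$ and $\ell\ge\epsilon/L$. ∎

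## D Properties of the Hard Instance

In this appendix, $A_k$ and $C$ denote constants that depend only on $\chi$ and the order of differentiation. They do not depend on $T,m,H,h,\bar r$ or $J$.

**Lemma 3.** *There are constants $A_k\ge2$ such that:*

1. *$\|D^kF_J\|\le A_kH^{2-k}$ everywhere, for each $k\ge2$;*
2. *$\|\nabla z_i\|\le A_1$, and the gradient of $(x,t)\mapsto\Phi(z(x),t)$ has norm at most $A_1H\sqrt T$;*
3. *$\|\nabla^2\Phi(z,t)\|\le A_2$ on $[-2H,2H]^T\times\mathbb R$.*

*Proof.* Measure $x,z,t$ in units of $H$, and write $y=z/H$, so that $y_0=1/H\le1$. Then
$$
\frac{\Phi}{H^2}=-U+(1-\chi(t^2))V,\qquad U=\sum_iy_{i-1}y_i,\qquad V=\sum_i\chi(\|y_{\ge i}\|^2)\,y_{i-1}y_i .
$$
By polarization, it suffices to bound derivatives along lines of unit speed. We take lines in $(x,t)$ for parts 1 and 2, and lines in $(y,t)$ for part 3.

Let $v_i$ be the norm of the $i$-th block of the direction, with $v_0=0$, so that $\sum_iv_i^2\le1$. At the point under consideration,
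$$
|y_i|\le2,\qquad |y_i^{(k)}|\le Cv_i^k\quad(k\ge1).
$$
This is immediate for lines in $(y,t)$. For lines in $(x,t)$, it holds because $y_i=[x_i]_{J_i}\chi(\|x_i\|^2)$ is supported on $\|x_i\|\le2$. It also gives the bound on $\nabla z_i$.

The Leibniz rule yields two bounds for every $k\ge0$:
$$
|(y_{i-1}y_i)^{(k)}|\le C(v_{i-1}+v_i)^k,\qquad |(y_{i-1}y_i)^{(k)}|\le C(|y_{i-1}|+v_{i-1})(|y_i|+v_i).
$$
Summing the first gives $|U'|\le C\sqrt T$, and $|U^{(k)}|\le C$ for $k\ge2$.

For $V$, let $i_0$ be the first index with $\|y_{\ge i_0}\|\le2$. Earlier terms vanish in a neighborhood of the point, and if no such index exists then all terms do. For $i\ge i_0$, each derivative of $\|y_{\ge i}\|^2$ is bounded by $C\sum_{j\ge i}(|y_j|+v_j)^2\le C$. Hence the derivatives of $\chi(\|y_{\ge i}\|^2)$ are bounded. For every $k\ge0$,
$$
|V^{(k)}|\le C\sum_{i\ge i_0}(|y_{i-1}|+v_{i-1})(|y_i|+v_i)\le C,
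$$
where we used $\sum_{j\ge i_0-1}y_j^2\le8$.

The factor $1-\chi(t^2)$ also has bounded derivatives. Restoring the units multiplies a $k$-th derivative by $H^{2-k}$. ∎

We now fix $B=2A_1H\sqrt T+1$.

**Lemma 4.** *The set $\bar{\mathcal K}$ is convex, contains a ball of radius $\bar r$, and has diameter at most $2\sqrt T+9h\bar r$. We have $F_J(0)-\inf_{\bar{\mathcal K}}F_J\le T$. Every $(x,t)\in\bar{\mathcal K}$ with residual $R(x,t)<1/8$ satisfies $t=0$, $x\in P$ and $[x_T]_{J_T}\ge1/2$.*

*Proof.* Convexity follows from convexity of the distance to $P$. Points within $\bar r$ of $(0,2h\bar r)$ have $\operatorname{dist}(x,P)\le\bar r$ and $t\in[h\bar r,3h\bar r]$, so they lie in $\bar{\mathcal K}$. Every point of $\bar{\mathcal K}$ has $\|x\|\le\sqrt T+3\bar r$, which gives the diameter bound.

Take $(x,t)\in\bar{\mathcal K}$ and let $x'=\Pi_P(x)$. The distance from $(x,t)$ to $(x',0)$ is at most $2t$. By Lemma 3 and the choice of $B$,
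$$
F_J(x,t)\ge F_J(x',0)+t,\qquad \langle\nabla F_J(x,t),(x-x',t)\rangle\ge t .
$$
On $P\times\{0\}$ the function equals (4), whose values lie in $[-T,0]$. The first inequality therefore gives the gap bound. The second, with Lemma 1, gives $R(x,t)\ge1/2$ whenever $t>0$.

Now let $t=0$, so that $x\in P$ and all $z_i\in[0,1]$. The gradient in block $i$ is $-(z_{i-1}+z_{i+1})e_{J_i}$, with $z_{T+1}=0$. If $z_T<1/2$, let $i$ be the first index with $z_i<1/2$. Replacing $x_i$ by $e_{J_i}$ gives a feasible point at distance at most 2. By Lemma 1,
$$
R(x,0)\ge\tfrac12(z_{i-1}+z_{i+1})(1-z_i)\ge\tfrac18.\qquad∎
$$

## E The Stochastic Oracle

For $0\le k\le T$, let $z^{[k]}=(z_1,\dots,z_k,0,\dots,0)$. Define
$$
g_k=\nabla\big[\Phi(z^{[k]}(x),t)+Bt\big],\qquad w_k=-(1-\zeta(t))\,z_k\nabla z_{k+1}\quad(k<T),\qquad w_T=0,
$$
with gradients taken in $(x,t)$. The vector $g_k$ depends on $J$ only through $J_1,\dots,J_k$. The vector $w_k$ depends only on $J_1,\dots,J_{k+1}$.

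Fix $\theta\in(0,1)$, and let $k(x)$ be the largest $i\in\{0,\dots,T\}$ with $|z_i(x)|>\theta$.

**Lemma 5.** *With $k=k(x)$, the remainder $\psi=\nabla F_J-g_k-w_k$ satisfies $\|\psi\|\le A_1A_2\theta\sqrt T$ everywhere.*

*Proof.* Let $M$ be the Jacobian of $(x,t)\mapsto(z(x),t)$. The blocks are disjoint, so $\|M\|\le A_1$. With $e_t$ the unit vector in the direction of $t$,
$$
\nabla F_J=M^\top\nabla\Phi(z,t)+Be_t .
$$
By Lemma 3, replacing $z$ by $z^{[k]}$ inside $\nabla\Phi$ changes this vector by at most $A_1A_2\theta\sqrt T$.

We claim that the resulting vector is $g_k+w_k$. The partial derivatives in $t$ and in $z_j$ for $j\le k$, together with $Be_t$, produce $g_k$.

Consider $j>k$. At $z^{[k]}$, the derivative in $z_j$ of every bracket in (5) vanishes, since it is proportional to $z_j=0$. Among the products $z_{i-1}z_i$, the only nonzero derivative occurs for $i=j=k+1$ and equals $z_k$. The corresponding bracket is $1-\zeta(t)\chi(0)=1-\zeta(t)$. These terms produce $w_k$. ∎

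Given $\pi\in(0,1]$, put $\pi'=\pi/T$. At each call, the oracle draws independent $\xi\sim\mathrm{Bernoulli}(\pi)$ and $\xi'\sim\mathrm{Bernoulli}(\pi')$. It returns
$$
g_k+\frac\xi\pi\, w_k+\frac{\xi'}{\pi'}\,\psi,\qquad k=k(x). \tag{7}
$$
This oracle is unbiased and has no memory. Its variance is at most
$$
\Big(\frac1\pi-1\Big)\|w_k\|^2+\frac{(A_1A_2\theta T)^2}{\pi}. \tag{8}
$$

**Lemma 6.** *Let $n=\lfloor T/(8\pi)\rfloor$ and $m\ge8(4H^2nT/\theta^2+64)$, and draw $J$ uniformly. For any algorithm making at most $n$ calls to (7), its output $(\hat x,\hat t)$ satisfies*
$$
\Pr\big(\|\hat x_T\|\le2\ \text{ and }\ [\hat x_T]_{J_T}\ge1/4\big)\le3/8 .
$$

*Proof.* We may assume there are exactly $n$ calls. Put $k_j=\min\{T,\xi_1+\dots+\xi_j\}$, with $k_0=0$.

Run a simulated copy of the algorithm with the same random seed. Answer its $j$-th query by $g_k+(\xi_j/\pi)w_k$, where $k$ is the largest $i\le k_{j-1}$ with $|z_i|>\theta$.

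Condition on the seed and on all $\xi_j$. By induction, the first $j$ simulated answers depend only on $J_1,\dots,J_{k_j}$. Thus the $j$-th simulated query is independent of $J_i$ for each $i>k_{j-1}$.

A block with $z_i\ne0$ has norm at most $2H$, so at most $4H^2/\theta^2$ of its coordinates exceed $\theta$ in absolute value. For $i>k_{j-1}$, the $j$-th simulated query therefore has $|z_i|>\theta$ with probability at most $4H^2/(m\theta^2)$. In the same way, if $k_n<T$, the simulated output satisfies the event in the lemma with probability at most $64/m$. All these events together have probability at most $1/8$.

Markov's inequality gives $\Pr(k_n=T)\le n\pi/T\le1/8$. The probability that some $\xi_j'$ equals 1 is at most $n\pi'\le1/8$.

Outside these three groups of events, induction on $j$ shows that the real and simulated runs coincide. Their common output then fails the event in the lemma. ∎

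## F Proof of Theorem 2

It suffices to prove each of the three terms of (3) separately.

**Scaling.** Let $\ell'\in\{\epsilon/L,\ell\}$, and set
$$
b=40\epsilon,\quad \lambda=40(A_2+A_{p+1})\,\ell',\quad T=\Big\lfloor\frac\Delta{b\lambda}\Big\rfloor,\quad H=\max\big\{1,(\ell_*/\ell')^{p/(p-1)}\big\},\quad \bar r=\frac r\lambda .
$$
Take $h=1$ if $r\le\ell$, and $h=D/(18r)\ge1$ otherwise. Suppose for now that $T\ge1$. Define
$$
\mathcal K=\lambda\bar{\mathcal K},\qquad f(\cdot)=b\lambda F_J(\cdot/\lambda).
$$
The initial point is the origin, and the oracle is $b$ times (7), evaluated at the rescaled query. The set $\mathcal K$ does not depend on $J$.

Since $H^{1-p}\le(\ell'/\ell_*)^p=L_p\ell'^p/\epsilon$, Lemma 3 gives
$$
\|\nabla^2f\|\le\frac{bA_2}\lambda\le L,\qquad \|D^{p+1}f\|\le\frac{bA_{p+1}H^{1-p}}{\lambda^p}\le L_p .
$$
By Lemma 4, the initial gap is at most $b\lambda T\le\Delta$, and $\mathcal K$ contains a ball of radius $r$. Its diameter is at most $2\sqrt{\lambda\Delta/b}+9hr$. By the hypothesis on $D$, each of these two terms is at most $D/2$.

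Now suppose that $\pi$ satisfies
$$
b^2(1/\pi-1)\|w_k\|^2\le\sigma^2/2\quad\text{for all $k$, throughout the query set.} \tag{9}
$$
Choose $\theta$ so small that $b^2$ times the second term of (8) is at most $\sigma^2/2$. Then choose $m$ as in Lemma 6. The instance satisfies Assumption 1.

If an output $\hat w$ has $G(\hat w)\le2\epsilon$, then Lemma 1 and the definition of $G$ give
$$
R(\hat w^+)\le4\epsilon<b/8,\qquad \|\hat w-\hat w^+\|\le2\epsilon/L\le\lambda/4 .
$$
Applying Lemma 4 to $\hat w^+/\lambda$ shows that $\hat w/\lambda$ satisfies the event of Lemma 6.

With at most $T/(8\pi)$ calls, we therefore have $\mathbb EG(\hat w)\ge\frac58\cdot2\epsilon>\epsilon$ on average over $J$, and hence for some fixed $J$. Thus, whenever $T\ge1$ and (9) holds, the required number of calls exceeds
$$
\frac T{8\pi}\ge\frac{\Delta}{16\,b\lambda\pi}. \tag{10}
$$

**The term $L\Delta/\epsilon^2$.** Take $\ell'=\epsilon/L$ and $\pi=1$. Then (9) is trivial, and $T\ge1$ because $\epsilon\le c_p\sqrt{L\Delta}$. The claim follows from (10).

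**The term $\sigma^2/\epsilon^2$.** Take $\mathcal K=[-D/2,D/2]$, $x_0=0$ and $f_\pm(x)=\frac L2(x\mp4\epsilon/L)^2$. Add Gaussian noise of variance $\sigma^2$ to the gradient. The hypotheses ensure that both instances are admissible and both minimizers are feasible, so $G_\pm(x)=|Lx\mp4\epsilon|$.

Each call contributes $32\epsilon^2/\sigma^2$ to the Kullback–Leibler divergence between the two transcripts. With at most $\sigma^2/(256\epsilon^2)$ calls, Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\Pr_+(\hat x\le0)+\Pr_-(\hat x>0)\ge3/4$. For one of the two instances, $\mathbb EG(\hat x)\ge\frac38\cdot4\epsilon>\epsilon$.

**The term $\sigma^2\Delta/(\epsilon^3\ell)$.** Take $\ell'=\ell$. If $T=0$, this term is $O_p(\sigma^2/\epsilon^2)$ and is already covered. Assume $T\ge1$. We claim that on the normalized query set $\mathcal Q/\lambda$,
$$
(1-\zeta(t))\,|z_k|\le40\quad\text{for all }k. \tag{11}
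$$
This is where the restriction on queries enters. The case $k=0$ is trivial.

If $\ell\ge\ell_*$, then $H=1$ and $|z_k|\le2$ everywhere. Otherwise (1) gives $\rho\le\ell\le\lambda$. Every normalized query $(x,t)$ then lies within distance 1 of some $(x',t')\in\bar{\mathcal K}$, and there are two subcases.

- If $r\le\ell$, then $\operatorname{dist}(x',P)\le3\bar r\le3$. Hence $|z_k|\le\|x_k\|\le5$.
- If $r>\ell$, then (1) gives $\ell_*(r/D)^{1-1/p}\le\ell$, so $H\le D/r=18h$. When $|t|\ge2H$, the left side of (11) is zero. Otherwise $t'\le2H+1\le37h$, so $\operatorname{dist}(x',P)\le37$ and $|z_k|\le39$.

This proves (11), which gives $\|w_k\|\le40A_1$. Condition (9) therefore holds with
$$
\pi=\min\{1,\ 2(40A_1b)^2/\sigma^2\}.
$$
Substituting into (10) gives the lower bound $c_p\sigma^2\Delta/(\epsilon^3\ell)$.

**Quadratic objectives.** Suppose $\max\{\rho,r\}\le\ell$, so that $h=1$. If $T=0$, the quadratics $f_\pm$ on an interval already give the claim. Otherwise, repeat the last argument with $H=5$.

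All normalized queries have $\|x_i\|\le5$ and $|t|\le4$, so (11) holds. On the query set, $F_J$ and its gradient agree with the quadratic (4) plus $Bt$. We may therefore replace $F_J$ by this quadratic without changing the oracle, the initial gap or the stationarity measures.

Its Hessian has norm at most $2\le A_2$ and its higher derivatives vanish, so the scaled instance satisfies Assumption 1. When $r=0$, the set is $\lambda P\times\{0\}$, a product of simplices. ∎
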